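\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\tY}{\widetilde Y}
\newcommand{\tZ}{\widetilde Z}

\begin{document}
\title{Classification of R\'enyi-type characterizations of the exponential distribution, with application to consistency of tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many exponentiality tests use identities obtained by grouping the terms of the Sukhatme--R\'enyi representation of an order statistic. The characterization theorems behind them assume an analytic density. We determine exactly which of these identities characterize the exponential distribution among all positive random variables. Every identity for the maximum does, including that of Arnold and Villase\~nor. This answers a question of Yanev and Chakraborty. For other order statistics there is a sharp threshold: for $2\le k<n$, the identity $X_{k:n}\eqd X_{k-1:n-1}+X/n$ is a characterization if and only if $\log n>1+\frac12+\dots+\frac1{k-1}$. Whenever an identity with at least two summands fails to characterize, we construct non-exponential solutions with densities continuous on $[0,\infty)$. As a consequence we find which of the corresponding tests are consistent.
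\end{abstract}
{\small\textbf{keywords:} characterization; exponential distribution; order statistics; comparison principle; goodness-of-fit; consistency}

\section{Introduction}

A test built on a distributional identity cannot be expected to detect an alternative that satisfies the same identity. To know whether such a test is consistent, one has to know all solutions of the identity, whether they are smooth or not.

Tests of this kind were suggested by Linnik \cite{linnik} and are surveyed in \cite{nikitin}. For exponentiality, a main source of identities is the Sukhatme--R\'enyi representation (see \cite{renyi}) of the $k$th smallest of $n$ i.i.d.\ exponential variables,
\begin{equation}\label{renyi}
X_{k:n}\eqd\sum_{j=n-k+1}^{n}\frac{X_j}{j}.
\end{equation}
Further identities arise when groups of consecutive terms are replaced by the order statistics they represent. Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{cmo} compared the efficiencies of tests based on six equidistribution identities, and five of the six are of this form.

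Ahsanullah and Rahman \cite{ar} proved that \eqref{renyi}, assumed for all $k$, implies exponentiality. Huang \cite{huang} showed that two consecutive values of $k$ suffice, and that one value in general does not. Arnold and Villase\~nor \cite{av} obtained a characterization from the single identity with $k=n=2$, by comparing Maclaurin coefficients of an analytic density. Their method was extended to samples of size three (see \cite{obradovic}, \cite{yc13}), to maxima (see \cite{cy}, \cite{yc16}), and to general order statistics (see \cite{mo} and the recent paper \cite{admo}). All these proofs need analyticity, and Yanev and Chakraborty \cite{yc16} asked whether it can be weakened.

The case $k=1$ shows that the question matters. The tests proposed in \cite{cmo} use the identity $X\eqd2\min(X_1,X_2)$, stated there as a characterization among all densities. However, it also holds when
\begin{equation}\label{desu}
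P(X>x)=\exp\{-x(1+\ve\sin(2\pi\log_2x))\},\qquad 0<\ve\le0.1 .
\end{equation}
Examples of this type are classical. Desu's theorem \cite{desu} uses all sample sizes, and for one sample size the usual remedy is to require that the distribution function be differentiable at zero (see \cite{nikitin}).

In this paper we answer the question for the whole family of identities. Some need no regularity at all. All the others have non-exponential solutions, and for $k\ge2$ differentiability at zero does not exclude them. An explicit criterion separates the two groups.

In place of power series we use the fact that each identity is a fixed point equation for an order preserving map on cumulative hazard functions. This allows comparison with sub- and supersolutions, in the spirit of the sliding method for elliptic equations \cite{bn}.

Section 2 contains the new theorems, and Section 3 applies them to the identities from the literature. Section 4 deals with consistency of tests. The proofs are collected in three appendices.

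\section{New characterization theorems}

Fix $1\le k\le n$ and put $m=n-k+1$. Split $\{m,\dots,n\}$ into blocks of consecutive integers
\[
I_i=\{a_i,\dots,b_i\},\qquad k_i=b_i-a_i+1,\qquad i=1,\dots,r,
\]
listed in increasing order, so that $a_1=m$. Choose a set $S$ of integers $j\ge2$ such that each $\{j\}$, $j\in S$, is a block. Given a random variable $X$, let $Y_1,\dots,Y_r$ be independent, with
\[
Y_i\eqd X/j\quad\text{if }I_i=\{j\}\text{ and }j\in S,\qquad\qquad Y_i\eqd X_{k_i:b_i}\quad\text{otherwise}.
\]
All order statistics are taken from i.i.d.\ copies of $X$. We study the identity
\begin{equation}\label{id}
X_{k:n}\eqd Y_1+\dots+Y_r .
\end{equation}
By \eqref{renyi}, every exponential distribution is a solution. We describe solutions by their cumulative hazard function $\La(x)=-\log P(X>x)$.

For $r=1$, the identity is either trivial or Desu's identity $X_{1:n}\eqd X/n$, whose solutions are given by $\La(nx)=n\La(x)$. So we assume $r\ge2$.

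\subsection{The classification}

With $H_j=1+\frac12+\dots+\frac1j$, define
\begin{equation}\label{kappa}
\kappa=\sum_{j\in S}\log j+\sum_{i=1}^rk_iH_{k_i}-kH_k .
\end{equation}
This number is negative if $S$ is empty and irrational otherwise. In particular, $\kappa\ne0$.

\begin{theorem}\label{main}
Let $r\ge2$. The identity \eqref{id} characterizes the exponential distribution among all positive random variables if and only if at least one of the following conditions holds:
\begin{enumerate}
\item[1)] $k=n$;
\item[2)] $S=\emptyset$;
\item[3)] $m\notin S$ and $\kappa>0$.
\end{enumerate}
In cases 1) and 2) it is enough to assume that $X\ge0$ and $P(X>0)>0$.
\end{theorem}

Neither continuity nor any moment is assumed. Sufficiency is proved in Appendix A, and necessity follows from the two theorems below.

The constant $\kappa$ has a simple informal meaning. Let $(D_1,\dots,D_r)$ have the Dirichlet distribution with parameters $k_1,\dots,k_r$, and pick the index $i$ with probability $D_i$. Move from $x$ to $jD_ix$ if $I_i=\{j\}\subset S$, and to $D_ix$ otherwise. Near the origin, the linearization of \eqref{id} says that $\La(x)/x$ is harmonic for this random walk. The mean step of $\log x$ is $\kappa/k$, so the sign of $\kappa$ tells whether the origin attracts or repels.

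\subsection{Non-exponential solutions}

There are two different ways in which \eqref{id} can fail to characterize. In the first, the solutions depend on an arbitrary function, as they do for Desu's identity.

\begin{theorem}\label{periodic}
Let $r\ge2$ and $m\in S$. For every $\ve>0$ there is $\delta>0$ with the following property. If $p$ is a Lipschitz function on $[0,\infty)$ with $p(mx)=mp(x)$ and $|p'-1|\le\delta$ a.e., then \eqref{id} has a solution such that
\[
\La\in C^1[0,\infty),\qquad \sup_{x\ge0}|\La'(x)-1|\le\ve,\qquad \sup_{x\ge0}|\La(x)-p(x)|<\infty .
\]
\end{theorem}

Since $p(x)=\lim_{\nu\to\infty}m^{-\nu}\La(m^\nu x)$, different functions $p$ give different solutions, and a non-linear $p$ gives a non-exponential one. In the second case the solutions have a tail of Weibull type.

\begin{theorem}\label{weibull}
Let $k<n$, $S\ne\emptyset$, $m\notin S$ and $\kappa<0$. Put $\beta=\log m/\log(\min S)\in(0,1)$. For every $\ve>0$, the identity \eqref{id} has a solution such that, for some $b>0$,
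\[
\La\in C^1[0,\infty),\qquad \sup_{0\le x\le1/\ve}|\La'(x)-1|\le\ve,\qquad \sup_{x\ge0}|\La(x)-bx^\beta|<\infty .
\]
\end{theorem}

The proofs are in Appendix B. In both theorems $\La(0)=0$, the density is continuous on $[0,\infty)$, and all moments are finite. As $\ve\to0$, the solutions tend to the standard exponential distribution in total variation.

\section{Particular identities -- a partial review}

In this section $k\ge2$, and the summands on each right-hand side are independent.

\begin{itemize}
\item The representation \eqref{renyi}, treated for analytic densities in \cite{mo}. Here $m\in S$ unless $k=n$, so it is a characterization if and only if $k=n$. In particular, for each fixed $n\ge2$, the only non-negative solutions of the Arnold--Villase\~nor identity
\begin{equation}\label{av}
\max(X_1,\dots,X_n)\eqd X_1+\frac{X_2}2+\dots+\frac{X_n}n
\end{equation}
are the exponential distributions and the unit mass at zero.

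\item The identities $X_{n:n}\eqd X_{s:s}+\sum_{j=s+1}^nX_j/j$, $1\le s<n$, from \cite{cy}, \cite{yc13}, \cite{yc16}. All of them are characterizations, by case 1).

\item The identities
\[
X_{k:n}\eqd X_{k-s:n}+\sum_{j=m}^{m+s-1}\frac{X_j}{j},\qquad 1\le s<k,
\]
treated for analytic densities in \cite{mo} when $s=1$, and in \cite{admo} when $k<(n+s)/2$. They are characterizations if and only if $k=n$. This case includes $X_{2:2}\eqd X_{1:2}+X$ and Obradovi\'c's identity $X_{3:3}\eqd X_{2:3}+X$ from \cite{obradovic}.

\item The identities $X_{k:n}\eqd X_{k-s:n-s}+X_{s:n}$, $1\le s<k$. All of them are characterizations, by case 2).

\item The identity
\begin{equation}\label{shift}
X_{k:n}\eqd X_{k-1:n-1}+\frac Xn ,
\end{equation}
treated for analytic densities in \cite{mo}. Here $\kappa=\log n-H_{k-1}$, so it fails to characterize exactly when $k<n<e^{H_{k-1}}$ (see Table \ref{tab}). For large $n$ the threshold is at $k/n\approx e^{-\gamma}\approx0.561$, where $\gamma$ is Euler's constant. The first failure is $X_{3:4}\eqd X_{2:3}+X/4$, which has solutions with $P(X>x)=e^{-b\sqrt x+O(1)}$.
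\end{itemize}

\begin{table}[htbp]
\centering
\caption{Sample sizes for which \eqref{shift} has non-exponential positive solutions}\label{tab}
\begin{tabular}{c|ccccccccc}
$k$&2&3&4&5&6&7&8&9&10\\\hline
$n$&none&4&5--6&6--8&7--9&8--11&9--13&10--15&11--16
\end{tabular}
\end{table}

\section{Consistency of tests}

Consider \eqref{id} with $r\ge2$, or Desu's identity. For a sample of size $N$ with mean $\bar X$, let $\Delta_N(x)$ be the difference of the V-empirical distribution functions of the two sides. The difference of their V-empirical Laplace transforms is $\mathcal L_N(t)=t\int_0^\infty e^{-tx}\Delta_N(x)dx$. Following \cite{cmo}, for $a>0$ put
\[
D_N=\sup_{x\ge0}|\Delta_N(x)|,\qquad
L_{N,a}=\sup_{t>0}|\mathcal L_N(t/\bar X)|e^{-at},\qquad
M_{N,a}=\int_0^\infty\mathcal L_N^2(t/\bar X)e^{-at}dt .
\]
These statistics are scale-free. Each test rejects when its statistic exceeds the upper null quantile of a fixed level in $(0,1)$.

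\begin{theorem}\label{tests}
Let $F$ be the distribution of a positive random variable, with finite mean in the case of $L_{N,a}$ and $M_{N,a}$. If $F$ does not satisfy the identity, the power of the test against $F$ tends to one. If $F$ satisfies it, the upper limit of the power is less than one.

Hence the test is consistent against all such alternatives if and only if $r\ge2$ and one of the conditions of Theorem \ref{main} holds.
\end{theorem}

The supremum-type tests of \cite{jovanovic}, \cite{milosevic}, \cite{publ} and \cite{volkova} use identities with $k=n$. They are therefore consistent against every positive alternative, analytic or not. The tests of \cite{cmo} based on Desu's identity are not consistent against \eqref{desu}. Replacing that identity by \eqref{av} with $n=2$ gives Laplace transform tests with kernels of the same degree that are consistent against every positive alternative with finite mean.

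\section{Conclusion}

We found all identities of the form \eqref{id} that characterize the exponential distribution among positive random variables. For the sample maximum, analyticity can always be dropped. For other order statistics the answer depends on which summands are rescaled and on the sign of $\kappa$. Theorem \ref{main} thus lists the identities that are suitable for omnibus tests.

Our non-exponential solutions have densities that are continuous up to the origin. We do not know whether they can be chosen infinitely differentiable there.

\section*{Appendix A -- Proof of the characterizations}

In Appendices A and B we have $r\ge2$. The letter $C$ denotes positive constants that depend only on the identity, unless stated otherwise. Put $c_i=j$ if $I_i=\{j\}\subset S$ and $c_i=1$ otherwise. Let $c=\max c_i$ and $\sigma=\sum1/c_i$. If $m\notin S$, then $c_1=1$ and $\sigma>1$. This is so in all three cases of Theorem \ref{main}.

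Let $E_j$ be i.i.d.\ standard exponential variables, and put
\[
Z_i=\sum_{j\in I_i}E_j/j,\qquad Z=Z_1+\dots+Z_r,\qquad \tZ=Z-Z_1 .
\]
Let $G_i,g_i$ and $G,g$ be the distribution functions and densities of $Z_i$ and $Z$, and let $\bar G=1-G$. By \eqref{renyi}, for $z\ge0$,
\begin{equation}\label{G}
g(z)=k\binom nk(1-e^{-z})^{k-1}e^{-mz},\qquad e^{-mz}\le\bar G(z)\le\binom nme^{-mz},
\end{equation}
and $\bar G(z)\sim\binom nme^{-mz}$ as $z\to\infty$. The same holds for $Z_i$, with $(k_i,a_i,b_i)$ in place of $(k,m,n)$. Also,
\begin{equation}\label{mgf}
Ee^{m\tZ}=\prod_{j=b_1+1}^n\frac j{j-m}=\binom nm\Big/\binom{b_1}m,\qquad Ee^{(m+1/2)\tZ}<\infty .
\end{equation}
The density $g_{-i}$ of $Z-Z_i$ is a convolution of $k-k_i$ exponential densities with distinct rates not less than $m$. Hence $g_{-i}(z)/z^{k-k_i-1}$ is smooth and positive on $[0,\infty)$, and
\begin{equation}\label{gi}
g_{-i}(z)\le C\min(z,1)^{k-k_i-1}e^{-mz}.
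\end{equation}

Let $\mathcal H$ be the set of cumulative hazard functions of non-negative random variables. These are the non-decreasing right-continuous maps $[0,\infty)\to[0,\infty]$ that tend to infinity. For $\La\in\mathcal H$ put
\[
\La_i(y)=\La(c_iy)/c_i,\qquad Q_i(z)=\inf\{y:\La_i(y)\ge z\}.
\]
For both kinds of summand, $P(Y_i\le y)=G_i(\La_i(y))$. So we always take $Y_i=Q_i(Z_i)$, and we write $W=Y_1+\dots+Y_r$ and $\tY=W-Y_1$. Define $T\La\in\mathcal H$ by
\[
G(T\La(x))=P(W\le x).
\]
Since $P(X_{k:n}\le x)=G(\La(x))$, the identity \eqref{id} is the equation $T\La=\La$. The map $T$ has three basic properties.
\begin{itemize}
\item[(P1)] If $U\le V$ on $[0,cx]$, then $TU(x)\le TV(x)$. In particular, $T\La(x)$ depends only on the restriction of $\La$ to $[0,cx]$.
\item[(P2)] $T$ commutes with the dilations $\La\mapsto\La(\la\,\cdot)$ and fixes the functions $\la x$, $\la>0$.
\item[(P3)] If $\La(y)\ge y$ on $[0,cx]$, then for each $i$
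\[
G(T\La(x))-G(x)\ge\int_0^x\big(G_i(\La_i(y))-G_i(y)\big)g_{-i}(x-y)dy .
\]
If $\La(y)\le y$ on $[0,cx]$, the reverse inequality holds.
\end{itemize}
The first two follow from the definition. For (P3), compare $W$ with $Y_i+Z-Z_i$.

\begin{lemma}\label{window}
Let $T\La=\La$ and $\ell=\liminf_{x\to0}\La(x)/x<\infty$. Then there are $x_\nu\to0$ such that $\La(tx_\nu)/x_\nu\to\ell t$ uniformly in $t\in[0,1]$.
\end{lemma}

\begin{proof}
Choose $x_\nu\to0$ with $\La(x_\nu)/x_\nu\to\ell$. If $\ell=0$, the claim follows from monotonicity. Otherwise we may assume $\ell=1$, by (P2).

Let $\la_\nu=\inf_{0<x\le cx_\nu}\La(x)/x$, so that $\la_\nu\to1$, and let $u_\nu=\la_\nu x_\nu$. The solution $\La^\nu(y)=\La(y/\la_\nu)$ satisfies $\La^\nu(y)\ge y$ on $[0,cu_\nu]$ and $\La^\nu(u_\nu)\sim u_\nu$. Thus the integral in (P3), for $\La^\nu$, $x=u_\nu$ and $i=1$, is $o(u_\nu^k)$.

Suppose that $\La^\nu(tu_\nu)\ge(t+2\ve)u_\nu$ along a subsequence, where $0<t<t+\ve<1$. Then $\La_1^\nu(y)\ge y+\ve u_\nu/c_1$ for $tu_\nu\le c_1y\le(t+\ve)u_\nu$. On this interval the integrand is at least a positive constant times $u_\nu^{k-1}$, which is a contradiction. This proves pointwise convergence, and monotonicity makes it uniform.
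\end{proof}

\begin{lemma}\label{comparison}
Let $k=n$ or $S=\emptyset$. Let $U,V\in\mathcal H$ and $x_1>0$ satisfy $U(0)=0$, $V(x_1)>0$, and $U\le V$ on $[0,x_1]$. Suppose that $U\le TU$ and $TV\le V$ on $[x_1,\infty)$, and that
\[
d=G(TU)-G(U)+G(V)-G(TV)
\]
is bounded away from zero on bounded subsets of $[x_1,\infty)$. Then $U\le V$ everywhere.
\end{lemma}

\begin{proof}
Let $k=n$. Write $F_U=1-e^{-U}$, so that $G(U)=F_U^n$, and similarly for $V$. Let $\theta$ be the largest number in $[0,1]$ with $F_V\ge\theta F_U$ everywhere. Then $\theta\ge F_V(x_1)>0$. Suppose that $\theta<1$. Since $F_V\to1$, there is a bounded sequence in $[x_1,\infty)$ along which $F_V-\theta F_U\to0$.

If $X$ has distribution function $F$, then $P(Y_i\le y)=B_i(F(c_iy))$. Here $B_i(u)=u$ if $c_i>1$, and otherwise $B_i(u)$ is proportional to $\int_0^ut^{k_i-1}(1-t)^{a_i-1}dt$. In both cases $B_i(\theta u)\ge\theta^{k_i}B_i(u)$. The convolution of distribution functions is linear and monotone in each factor, so $G(TV)\ge\theta^nG(TU)$. Therefore $F_V^n-\theta^nF_U^n\ge\theta^nd$ on $[x_1,\infty)$, a contradiction.

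Now let $S=\emptyset$, and suppose that $x_0=\inf\{x:U(x)>V(x)\}$ is finite. Then $x_0\ge x_1$. Let $x\in[x_0,x_0+h]$, and consider the event that the summands built from $U$ add up to at most $x$. On this event, either all of them are less than $x_0$, and then they dominate the summands built from $V$, or one of them is at most $h$. Hence
\[
G(TU(x))\le G(TV(x))+\sum_iG_i(U(h)).
\]
For small $h$ this gives $G(V)-G(U)\ge d-\sum_iG_i(U(h))>0$ on $[x_0,x_0+h]$, contrary to the definition of $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, cases 1) and 2)]
Let $\La$ be a solution with $P(X>0)>0$, and let $\ell=\liminf_{x\to0}\La(x)/x\in[0,\infty]$. We show that $\La(x)=\ell x$.

\emph{Lower bound.} Let $0<\la<\la'<\ell$, and choose $x_1$ so that $\La(x)\ge\la'x$ on $[0,x_1]$. The function
\[
U(x)=\max\{\la x,\min(\la'x,\la x_1)\}
\]
exceeds $\la x$ on $(0,x_1)$ and equals $\la x$ elsewhere. By (P2) and (P3), $G(TU(x))-G(\la x)$ is bounded below by a positive continuous function on $(0,\infty)$. Lemma \ref{comparison}, with $V=\La$, gives $\La\ge U$. Hence $\La(x)\ge\ell x$ for $x>0$. Since $P(X>0)>0$, it follows that $\ell<\infty$, and so $\La(0)=0$.

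\emph{Upper bound.} By dilation, it is enough to show that $\ell<1$ implies $\La(x)\le x$. Fix $K\ge1$ with $\ell(K+1)<K$. For $h>0$ let
\[
V(x)=\max(Kh,x-h).
\]
The summands built from $V$ are $Y_i=(Z_i+h/c_i)\mathbf 1\{c_iZ_i>Kh\}$. Thus $W\ge Z-rKh$, and $W=Z+\sigma h$ unless some $Z_i\le Kh$. Consequently
\[
G(TV(x))\le G(x-\sigma h)+\sum_i\int_{x-\sigma h}^{x+rKh}\int_0^{Kh}g_i(y)g_{-i}(z-y)\,dy\,dz .
\]
Let $R\ge4rK$, $h\le1/R$ and $x\ge Rh$. In the next estimates $C$ may depend on $K$, but not on $R$, $h$ or $x$. By \eqref{G} and \eqref{gi}, the inner integral is at most
\[
C\Big(\frac h{\min(x,1)}\Big)^{k_i}g(x)\le\frac CRg(x).
\]
Since $\sigma>1$, we also have $G(x-h)-G(x-\sigma h)\ge C^{-1}hg(x)$. We can therefore fix $R$ so large that
\[
G(V(x))-G(TV(x))\ge C^{-1}hg(x),\qquad x\ge Rh,\quad h\le1/R .
\]
Now take $h=x_\nu/R$, with $x_\nu$ from Lemma \ref{window}. On $[0,Rh]$ we have $\La(x)\le\ell x+o(h)$, while $V(x)-\ell x\ge(K-\ell(K+1))h$. So $\La\le V$ on $[0,Rh]$ for large $\nu$, and Lemma \ref{comparison} gives $\La\le V$ everywhere. Letting $\nu\to\infty$, we get $\La(x)\le x$.

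Thus $\La(x)=\ell x$, and $\ell>0$ because $\La$ tends to infinity.
\end{proof}

For case 3), and for Appendix B, we need the behaviour of $T$ near the origin. Let $\mu$ be the measure on $(0,\infty)^r$ with density $k!\prod_iz_i^{k_i-1}/(k_i-1)!$. On $(0,u]^r$, the law of $(Z_1,\dots,Z_r)$ has density
\begin{equation}\label{flat}
\binom nk(1+O(u)),\qquad u\to0,
\end{equation}
with respect to $\mu$. Put
\[
\Sigma(x)=\Big\{z:\sum_iz_i\le x\Big\},\qquad \Omega_\La(x)=\Big\{z:\sum_iQ_i(z_i)\le x\Big\}\subset(0,\La(cx)]^r .
\]
These sets have probabilities $G(x)$ and $G(T\La(x))$. Moreover, $\mu(\Sigma(x))=x^k$ and
\begin{equation}\label{J}
J_\La(x):=\mu(\Omega_\La(x))=\frac{k!}{\prod_ik_i!}\big(\La_1^{k_1}*\dots*\La_r^{k_r}\big)(x),
\end{equation}
where $*$ is the Stieltjes convolution. We shall use Dirichlet's formula
\begin{equation}\label{dir}
x^{s_1}*\dots*x^{s_r}=\frac{\prod_i\Gamma(s_i+1)}{\Gamma(\sum_is_i+1)}\,x^{\sum_is_i},
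\end{equation}
and the digamma function $\psi$, for which $\psi(k+1)-\psi(k_i+1)=H_k-H_{k_i}$.

\begin{lemma}\label{barrier}
There are $\alpha\in(\frac12,2)$ with $(\alpha-1)\kappa<0$, and $u_0>0$, such that:
\begin{enumerate}
\item[a)] for every $\ve>0$, the function $V(x)=x+\ve x^\alpha$ satisfies $TV(x)<V(x)$ whenever $0<V(x)\le u_0$;
\item[b)] if $\kappa<0$, the function $U(x)=x-x^\alpha$, taken near zero, satisfies $TU(x)>U(x)$ for small $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the powers in \eqref{J} and using \eqref{dir}, we obtain
\begin{equation}\label{expand}
J_V(x)=\sum_{l=0}^k\binom kl\gamma_l(\alpha)\,x^{k-l}(\ve x^\alpha)^l,
\end{equation}
where
\[
\gamma_l(\alpha)=E\bigg[\frac{k!}{\Gamma(k+1+(\alpha-1)l)}\prod_i\frac{c_i^{(\alpha-1)l_i}\,\Gamma(k_i+1+(\alpha-1)l_i)}{k_i!}\bigg].
\]
Here $(l_1,\dots,l_r)$ has sum $l$ and the hypergeometric probabilities $\prod_i\binom{k_i}{l_i}/\binom kl$, so that $El_i=lk_i/k$. Hence $\gamma_0=1$, $\gamma_l(1)=1$ and
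\[
\gamma_l'(1)=\frac lk\sum_ik_i(\log c_i+H_{k_i}-H_k)=\frac{l\kappa}k .
\]
Choose $\alpha$ close to $1$ with $(\alpha-1)\kappa<0$, so that $\gamma^*=\max_{l\ge1}\gamma_l(\alpha)<1$.

Both $\Omega_V(x)$ and $\Sigma(V(x))$ contain $\Sigma(x)$, and \eqref{expand} gives
\[
\mu\big(\Omega_V(x)\setminus\Sigma(x)\big)\le\gamma^*\mu\big(\Sigma(V(x))\setminus\Sigma(x)\big).
\]
These sets lie in $(0,c^2V(x)]^r$, so a) follows from \eqref{flat}.

If $\kappa<0$, then $\alpha>1$ and \eqref{expand} holds for $U$ near zero, with $\ve=-1$. Now $\Sigma(x)$ contains $\Omega_U(x)$ and $\Sigma(U(x))$. By \eqref{flat}, as $x\to0$,
\[
\frac{G(x)-G(TU(x))}{G(x)-G(U(x))}\sim\frac{x^k-J_U(x)}{x^k-U(x)^k}\to\gamma_1(\alpha)<1 .\qedhere
\]
\end{proof}

We keep this $\alpha$ fixed from now on.

\begin{lemma}\label{origin}
Let $\kappa>0$, $T\La=\La$ and $\La(0)=0$. Then, for all small $x_0>0$,
\[
\sup_{0<x\le x_0}\frac{\La(x)}x\le\max_{x_0\le x\le cx_0}\frac{\La(x)}x .
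\]
\end{lemma}

\begin{proof}
All maxima below exist because $\La$ is upper semicontinuous. By \eqref{J} and \eqref{dir}, the power function $\omega(t)=t^s$, $s\ge0$, has $J_\omega(1)=e^{\varphi(s)}$, where
\[
\varphi(s)=(s-1)\sum_i\log c_i+\sum_i\log\frac{\Gamma(sk_i+1)}{k_i!}-\log\frac{\Gamma(sk+1)}{k!}.
\]
We have $\varphi(1)=0$, $\varphi'(1)=\kappa$ and
\[
\varphi'(s)=\sum_i\log c_i-\sum_ik_i\int_{k_i}^ks\,\psi'(st+1)dt .
\]
The function $u\psi'(u+1)=\int_0^\infty\frac{v/u}{e^{v/u}-1}e^{-v}dv$ increases with $u$, so $\varphi$ is concave. Thus $\varphi(s)\le\kappa(s-1)<0$ for $0\le s<1$.

We first show that $s=\sup\{s'\ge0:\La(x)=O(x^{s'})\text{ as }x\to0\}$ is at least $1$. The argument uses the device of P\'olya peaks (see \cite{edrei}). Suppose that $s<1$. Fix $\theta>0$ and $x^*>0$ with $\La(x^*)<\infty$. For $\ve>0$, the ratio
\[
\La(x)/\max(x^{s+\theta},\ve x^{s-\theta})
\]
tends to zero at the origin, so it attains its maximum over $(0,x^*]$ at some $x_\ve$. As $\ve\to0$ the maximum tends to infinity, and hence $x_\ve\to0$. For small $\ve$, maximality and monotonicity give
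\[
\La(tx_\ve)\le\La(x_\ve)\,\omega_\theta(t),\quad 0\le t\le c,\qquad\text{where }\ \omega_\theta(t)=\max\big(t^{s+\theta},t^{(s-\theta)_+}\big).
\]
By \eqref{flat} and \eqref{J},
\[
\La(x_\ve)^k=T\La(x_\ve)^k\sim J_\La(x_\ve)\le\La(x_\ve)^kJ_{\omega_\theta}(1).
\]
So $J_{\omega_\theta}(1)\ge1$. As $\theta\to0$, $\omega_\theta(t)\to t^s$ uniformly on $[0,c]$, and we get $\varphi(s)\ge0$. This is a contradiction. Hence $s\ge1$, and $\La(x)=o(x^\alpha)$ because $\alpha<1$.

Now let $\La(cx_0)\le u_0$. If the maximum in the statement is zero, there is nothing to prove. Otherwise we make it equal to $1$ by a dilation. Suppose that
\[
\ve=\sup_{0<x\le x_0}\frac{\La(x)-x}{x^\alpha}>0 .
\]
The supremum is attained at some $x_*>0$. With $V(x)=x+\ve x^\alpha$, we have $\La\le V$ on $[0,cx_0]$ and $V(x_*)=\La(x_*)\le u_0$. By (P1) and Lemma \ref{barrier}, $\La(x_*)\le TV(x_*)<V(x_*)$, a contradiction.
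\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, case 3)]
Here $c_1=1$ and $\sigma>1$. Also $c>1$, since $\kappa>0$ implies $S\ne\emptyset$. Let $X$ be a positive solution. Its essential supremum $b$ satisfies $b=\sigma b$, so $b=\infty$ and $\La$ is finite everywhere.

Let $\la^*=\sup_{x>0}\La(x)/x$. Suppose first that the supremum is attained at $x_*$, and dilate so that $\la^*=1$. Apply (P3) at $x_*$, with an index for which $c_i=c$. It gives $\La(x)=x$ on $[0,cx_*)$. Repeating the argument, we get $\La(x)=x$ everywhere.

Suppose now that the supremum is not attained. By Lemma \ref{origin}, $\La(x)/x$ has a maximum on $(0,\nu]$ for every large integer $\nu$. Denote it by $\la_\nu$, and let it be attained at $x_\nu$. Then $\la_\nu\uparrow\la^*$, $x_\nu\to\infty$ and $t_\nu=\La(x_\nu)=\la_\nu x_\nu\to\infty$. For all real $y\le x_\nu$ we have $P(Y_1>y)\ge\bar G_1(\la_\nu y)$. So, for $0<\la<\la^*$ and large $\nu$,
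\[
\bar G(t_\nu)=P(W>x_\nu)\ge E\,\bar G_1(t_\nu-\la\tY).
\]
Multiply by $e^{mt_\nu}$ and apply Fatou's lemma. By \eqref{mgf} we obtain $Ee^{m\la\tY}\le Ee^{m\tZ}$. Since $\tY>0$, it follows that $\la^*<\infty$ and $Ee^{m\la^*\tY}\le Ee^{m\tZ}$.

On the other hand, $\La(x)\le\la^*x$ implies $\la^*Y_i\ge Z_i$ for all $i$. Hence $\la^*Y_2=Z_2$ a.s., that is, $\La(x)=\la^*x$. So the supremum is attained after all, and the proof is complete.
\end{proof}

\section*{Appendix B -- Construction of non-exponential solutions}

We keep the notation of Appendix A. If $\La\in\mathcal H$ is Lipschitz and $\La(0)=0$, the $Y_i$ have bounded densities, so $W$ has a continuous density $f_W$. If also $\La>0$ on $(0,\infty)$, then $T\La\in C^1(0,\infty)$ and
\begin{equation}\label{dens}
g(T\La(x))\,(T\La)'(x)=f_W(x).
\end{equation}
Inequalities for derivatives of Lipschitz functions are meant almost everywhere.

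\begin{lemma}\label{smooth}
Let $\La\in\mathcal H$ be Lipschitz, and let $0<x\le x_1$, $v\le1$ and $\delta\le\frac12$. If $|\La'(y)-1|\le v$ and $|\La(y)-y|\le\delta y$ on $[0,cx]$, then
\[
|(T\La)'(x)-1|\le2^rv^2+C(x_1)\delta .
\]
\end{lemma}

\begin{proof}
Implied constants may depend on $x_1$. By (P1) and (P2), $|T\La(x)-x|\le\delta x$. By \eqref{G}, $g(T\La(x))=g(x)(1+O(\delta))$, and $g_i(\La_i(y))=g_i(y)(1+O(\delta))$ for $y\le x$. The density of $Y_i$ is $g_i(\La_i(y))\La'(c_iy)$. So, with $u=\La'-1$, formula \eqref{dens} gives
\[
(T\La)'(x)=(1+O(\delta))\,E\Big[\prod_i\big(1+u(c_iZ_i)\big)\,\Big|\,Z=x\Big].
\]
The terms with at least two factors $u$ contribute at most $2^rv^2$. Each linear term equals
\[
\int_0^1u(c_ixt)\,\pi(t)\,dt,\qquad \pi(t)=\frac{x\,g_i(xt)\,g_{-i}(x(1-t))}{g(x)}.
\]
The functions $g_i(z)/z^{k_i-1}$, $g_{-i}(z)/z^{k-k_i-1}$ and $g(z)/z^{k-1}$ are smooth and positive on $[0,x_1]$. Hence $\pi$ is bounded in $C^1[0,1]$, uniformly in $x\le x_1$. The function $t\mapsto u(c_ixt)$ has the primitive $(\La(c_ixt)-c_ixt)/(c_ix)$, which is bounded by $\delta$. Integration by parts shows that the linear terms are $O(\delta)$.
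\end{proof}

\begin{proof}[Proof of Theorems \ref{periodic} and \ref{weibull}]
We construct a compact convex set that $T$ maps into itself. In both theorems $m\ge2$ and $S\ne\emptyset$. Put
\[
j=\min S,\qquad A=\log\max\Big\{\binom nm,\ Ee^{(m+1/2)\tZ}\Big\},\qquad \eta=\min\{\ve/2,\,2^{-r-3}\}.
\]
We shall choose, in this order, a large $x_1\ge\max(1,1/\ve)$, a small $\delta\le\eta/2$ and, for Theorem \ref{weibull}, a large $M\ge c^2x_1$. We write $\la=1-\delta$.

\medskip
\emph{Step 1: common bounds.} Let $w(x)=\delta x$ if $\kappa>0$, and $w(x)=\min(\delta x,x^\alpha)$ if $\kappa<0$. Then $0\le w'\le2\delta$, and $w(x)=\delta x$ for $x\ge1$. For small $\delta$,
\begin{equation}\label{w}
T(x+w)\le x+w,\qquad T(x-w)\ge x-w .
\end{equation}
At the points where $w(x)=\delta x$, this follows from (P1) and (P2). At the other points $\kappa<0$ and $x<\delta^{1/(\alpha-1)}$, so it follows from (P1) and Lemma \ref{barrier}.

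Next, $P(W>x)\ge P(X/j>x)=e^{-\La(jx)}$, so \eqref{G} gives $T\La(x)\le(\La(jx)+A)/m$. Since $m\ge2$, for any function $q$ with $q(jx)=mq(x)$ we have
\begin{equation}\label{q}
\La\le q+A\quad\Longrightarrow\quad T\La\le q+A .
\end{equation}

\medskip
\emph{Step 2: an invariant set for Theorem \ref{periodic}.} Here $j=c_1=m$. Let
\[
\mathcal B=\{\La\in\mathcal H:\ |\La(x)-x|\le w(x),\ |\La(x)-p(x)|\le A\ \text{ for all }x\}.
\]
For $\La\in\mathcal B$ and $y\ge0$ we have $P(Y_1>y)=e^{-\La(my)}\le e^{A-mp(y)}$. Since $p(0)=0$ and $p'\le1+\delta$, it follows that
\[
P(Y_1>x-y)\le e^{A-mp(x)+m(1+\delta)y},\qquad x,y\ge0 .
\]
Moreover, $\tY\le\tZ/\la$, and $m(1+\delta)/\la\le m+\frac12$ for small $\delta$. Hence
\[
e^{-mT\La(x)}\le P(W>x)\le e^{2A-mp(x)},
\]
and $T\La\ge p-A$. Together with \eqref{w} and \eqref{q}, this shows that $T\mathcal B\subset\mathcal B$.

Let $\La^0$ be the pointwise median of $x-w$, $p$ and $x+w$. It differs from $p$ by at most $\delta$, so $\La^0\in\mathcal B$.

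\medskip
\emph{Step 3: an invariant set for Theorem \ref{weibull}.} Here $c_1=1$, $j^\beta=m$ and $\kappa<0$. We assume that $\la\ge\beta$. Define the concave functions
\[
\vartheta(t)=\int_0^t\min(1,s^{\beta-1})ds,\qquad \Theta(x)=\la M\vartheta(x/M),\qquad q(x)=\la M^{1-\beta}x^\beta/\beta .
\]
Let $\La^0=x-w$ on $[0,M]$ and $\La^0=\Theta$ on $[M,\infty)$. Then $\Theta\le\La^0\le\min(x,q)$, and $q-\Theta$ is constant on $[M,\infty)$. Put
\[
\mathcal B=\{\La\in\mathcal H:\ \La^0\le\La\le\min(x,q+A)\}.
\]
By (P1), (P2) and \eqref{q}, to get $T\mathcal B\subset\mathcal B$ it is enough to prove that $T\La^0\ge\La^0$ for large $M$. On $[0,M/c]$ this follows from \eqref{w}. For $x\ge M/c$ we use a convolution estimate of the kind familiar for subexponential distributions (compare \cite{pitman}).

In this step let $Y_i$ be built from $\La^0$, and let $Y_i^*$ be built from $x-w$. The latter do not depend on $M$. Set $\Theta=0$ on the negative half-line, and for $Y\ge0$ put
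\[
\|Y\|=\sup_{x\in\mathbb R}Ee^{m(\Theta(x)-\Theta(x-Y))}.
\]
This quantity is submultiplicative over sums of independent variables. Since $P(Y_1>y)\le\binom{b_1}me^{-m\Theta(y)}$ for all real $y$, we get
\begin{equation}\label{tail}
P(W>x)\le\binom{b_1}me^{-m\Theta(x)}\prod_{i\ge2}\|Y_i\| .
\end{equation}

We claim that, for $i\ge2$ and $y\ge M/c$,
\begin{equation}\label{light}
P(Y_i>y)\le Ce^{-m\Theta(y)-\la M/c}.
\end{equation}
If $c_i=1$, this follows from $a_i\ge m+1$ and $\Theta(y)\ge\la M/c$. If $c_i>1$, then $P(Y_i>y)\le e^{-\Theta(jy)}$. The function $\Theta(jy)-m\Theta(y)$ is non-decreasing, because $j\vartheta'(jt)\ge j^\beta\vartheta'(t)$, and it equals $(j-m)\la M/c$ at $y=M/c$. This proves \eqref{light}.

For $x>0$,
\[
Ee^{m(\Theta(x)-\Theta(x-Y_i))}=1+\int_0^xm\Theta'(x-y)\,e^{m(\Theta(x)-\Theta(x-y))}P(Y_i>y)\,dy .
\]
For $y\le M/c$ we use $\Theta'\le\la$ and $P(Y_i>y)=P(Y_i^*>y)$. For larger $y$ we use \eqref{light}. The expression is thus at most
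\[
Ee^{m\la Y_i^*}+Ce^{-\la M/c}\int_0^xe^{m(\Theta(x)-\Theta(x-y)-\Theta(y))}dy .
\]
By concavity, $\Theta(x)-\Theta(x-y)\le\Theta(2y)-\Theta(y)$ for $y\le x/2$. So, by symmetry, the last integral is at most
\[
2M\int_0^\infty e^{-m\la M(2\vartheta(t)-\vartheta(2t))}dt\le CM .
\]
Here we used that $m\la M\ge1$, and that $2\vartheta(t)-\vartheta(2t)$ is non-negative and asymptotic to $(2-2^\beta)t^\beta/\beta$. Therefore $\limsup_{M\to\infty}\|Y_i\|\le Ee^{m\la Y_i^*}$.

Now $x-w(x)\ge\la x$, and since $\kappa<0$ the inequality is strict for small $x>0$. Hence $Ee^{m\la Y_i^*}<Ee^{mZ_i}$. By \eqref{mgf} and \eqref{tail}, there is $\theta<1$ such that, for all large $M$,
\[
P(W>x)\le\theta\binom nme^{-m\Theta(x)}\le\bar G(\Theta(x))=\bar G(\La^0(x)),\qquad x\ge M/c .
\]
The second inequality holds because $\Theta(x)\ge\la M/c$ is large. Thus $T\La^0\ge\La^0$.

\medskip
\emph{Step 4: bounds on the derivative.} Put
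\begin{align*}
\rho(x)&=\eta\Big(1+\frac1{1+x}\Big),& x_2&=\infty&&\text{for Theorem \ref{periodic}},\\
\rho(x)&=\eta\Big(2-\frac1{1+x}\Big),& x_2&=cx_1&&\text{for Theorem \ref{weibull}},
\end{align*}
and $\rho(x)=\rho(0)$ for $x<0$. Let $\mathcal K$ consist of the Lipschitz functions $\La\in\mathcal B$ with
\[
\La'\le1+\rho\ \text{ on }(0,\infty),\qquad \La'\ge1-\rho\ \text{ on }(0,x_2).
\]
Since $2\delta\le\eta\le\rho\le2\eta$, we have $\La^0\in\mathcal K$. Let $\La\in\mathcal K$. We know that $T\La\in\mathcal B$, and we check the bounds on $(T\La)'$.

For $x\le x_1$, Lemma \ref{smooth} gives $|(T\La)'(x)-1|\le2^{r+2}\eta^2+C(x_1)\delta\le\eta$ when $\delta$ is small.

For $x\ge x_1$ we use the hazard rates $h=g/\bar G$ and $h_1=g_1/\bar G_1$. By \eqref{G}, both lie between $m(1-e^{-z})^{k-1}$ and $m$. Conditioning on $\tY$ in \eqref{dens}, we find
\begin{equation}\label{hazard}
(T\La)'(x)=E\bigg[\frac{h_1(\La_1(x-\tY))}{h(T\La(x))}\,\La'\big(c_1(x-\tY)\big)\,\mathbf 1\{\tY<x\}\ \bigg|\ W>x\bigg].
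\end{equation}

Let $x_1\le x<x_2$. Then $\La(y)\ge\la y$ on $[0,cx]$, so $Z_i\ge\la\min(Y_i,x)$. With $t=\la x$,
\[
P(W>x,\ \tY>x/4)\le P(Z\ge t,\ \tZ\ge t/4)\le C\,E\big[e^{-m(t-\tZ)}e^{(\tZ-t/4)/2}\big]\le Ce^{-(m+1/8)t}.
\]
Also $P(W>x)\ge e^{-m(1+\delta)x}$. For small $\delta$ we get $P(\tY>x/4\mid W>x)\le Ce^{-x/10}$. On the event $\{\tY\le x/4\}$, the ratio of hazard rates in \eqref{hazard} is $1+O(e^{-x/2})$. Therefore
\begin{equation}\label{middle}
|(T\La)'(x)-1|\le E\big[\rho(c_1(x-\tY))\,\mathbf 1\{\tY\le x/4\}\bigm|W>x\big]+Ce^{-x/10}.
\end{equation}

For Theorem \ref{periodic}, $\rho$ is decreasing and $c_1\ge2$. So the expectation in \eqref{middle} is at most
\[
\rho(3x/2)\le\rho(x)-\frac{\eta}{C(1+x)^2}.
\]
For Theorem \ref{weibull}, $\rho$ is increasing and $c_1=1$. The probability $P(W>x\mid\tY)$ is non-decreasing in $\tY$, and $\tY\ge\tZ$. Hence $P(\tY\ge1\mid W>x)\ge P(\tY\ge1)\ge P(\tZ\ge1)$. For every $x\ge1$ this gives
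\begin{equation}\label{gain}
E[\rho(x-\tY)\mid W>x]\le\rho(x)-P(\tZ\ge1)\big(\rho(x)-\rho(x-1)\big)\le\rho(x)-\frac{\eta}{C(1+x)^2}.
\end{equation}

It remains to treat $x\ge x_2$ for Theorem \ref{weibull}, where only the upper bound is required. We have $T\La(x)\ge\Theta(x)\ge x^\beta/2$, so \eqref{hazard} and \eqref{gain} yield
\[
(T\La)'(x)\le1+\rho(x)-\frac{\eta}{C(1+x)^2}+Ce^{-x^\beta/2}.
\]
The constants in these estimates for $x\ge x_1$ do not depend on $x_1$, $\delta$, $M$ or $p$. We choose $x_1$ so large that, for $x\ge x_1$, the terms $Ce^{-x/10}$ and $Ce^{-x^\beta/2}$ are smaller than $\eta/(C(1+x)^2)$. Then $T\mathcal K\subset\mathcal K$.

\medskip
\emph{Step 5: the fixed point.} The set $\mathcal K$ is non-empty and convex. By the Arzel\`a--Ascoli theorem it is compact for locally uniform convergence. The map $T$ is continuous on $\mathcal K$, since convolution of distribution functions on $[0,\infty)$ preserves locally uniform convergence. The Schauder--Tychonoff theorem gives $\La\in\mathcal K$ with $T\La=\La$. By \eqref{dens}, $\La\in C^1(0,\infty)$. The bounds claimed in the theorems follow from the definition of $\mathcal K$.

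Finally, we show that $\La'$ has a limit at zero. First, $\La(x)/x$ has a limit $\ell\in[1-\delta,1+\delta]$. For $\kappa<0$ this follows from $|\La(x)-x|\le x^\alpha$ near zero. For $\kappa>0$, apply Lemma \ref{origin} with $x_0=x_\nu/c$, where $x_\nu$ is from Lemma \ref{window}. It shows that the upper limit does not exceed the lower limit.

Now let $v=\limsup_{x\to0}|\La'(x)/\ell-1|$, so that $v\le4\eta$. Apply Lemma \ref{smooth} to the solution $\La(x/\ell)$ on shrinking neighbourhoods of zero. It gives $v\le2^rv^2\le v/2$. Hence $v=0$ and $\La\in C^1[0,\infty)$.
\end{proof}

If none of the conditions of Theorem \ref{main} holds, then $k<n$, $S\ne\emptyset$, and either $m\in S$, or $m\notin S$ and $\kappa<0$. Theorem \ref{periodic} or Theorem \ref{weibull} then provides a positive non-exponential solution. This completes the proof of Theorem \ref{main}.

\section*{Appendix C -- Proof of the consistency theorem}

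\begin{proof}[Proof of Theorem \ref{tests}]
Let $\Delta$ be the difference of the distribution functions of the two sides under $F$. For each side, the symmetrized kernels are bounded and monotone in $x$, so they form a VC-subgraph class. The corresponding V- and U-statistics differ by $O(1/N)$, uniformly in $x$. By the central limit theorem for U-processes over bounded VC-subgraph classes \cite{ag}, $\sqrt N(\Delta_N-\Delta)$ converges in distribution, in the supremum norm, to a tight centered Gaussian process $\zeta_F$.

Let $R_N$ be $D_N$, $L_{N,a}$ or $M_{N,a}^{1/2}$. Then $R_N=\Phi(\Delta_N,\bar X)$, where $\Phi$ is jointly continuous and is a seminorm in its first argument. This seminorm is bounded by $\max(1,a^{-1/2})$ times the supremum norm. By uniqueness of the Laplace transform, it vanishes only at functions that are zero a.e. For $D_N$ the second argument is absent.

Let $F$ be exponential and $x>0$. The first projection of the kernel of $\Delta_N(x)$, as a function of the observation $y$, has a jump at $y=x$. Indeed, the order statistic on the left of \eqref{id} produces a jump there, while the contribution of the right side is continuous at that point. So $\zeta_F(x)$ has positive variance for every $x>0$, and the null limit distribution of $\sqrt NR_N$ has no atom at zero. Hence, for large $N$, the critical values for $\sqrt NR_N$ stay in a compact subset of $(0,\infty)$.

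If $F$ is not a solution, $R_N$ converges in probability to a positive constant, and the power tends to one. If $F$ is a solution, then $\Delta=0$ and $\sqrt ND_N\to\sup_x|\zeta_F(x)|$ in distribution. A tight centered Gaussian measure gives positive mass to every ball around zero. Since $R_N\le\max(1,a^{-1/2})D_N$, the probability of acceptance has a positive lower limit.

The last statement follows from Theorems \ref{main}--\ref{weibull}. For Desu's identity it follows from the solutions $\La(x)=x(1+\ve\sin(2\pi\log_nx))$ with small $\ve>0$.
\end{proof}

\end{document}
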